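\documentclass[onecolumn,amsmath,amssymb,aps,pre]{revtex4-2}
\usepackage{amsthm}

\newtheorem{dfn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{Delays and Feedback in Dense Sequence Memory:\\
Optimal Finite-Horizon Capacity of Retrieval from Local Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mishima, Sakata and Mimura found that the normalized capacity of the $n$-body Hebbian sequence memory decays as $1/(2\ln n)$. We determine how much of this loss can be recovered by changing the retrieval dynamics and by giving the synapses transmission delays. We allow any dynamics that reads the couplings of the $N$ neurons through at most $N^{\epsilon}$ forward or backward local fields, each with noise $N^{-\epsilon}$, for a small $\epsilon>0$. Memory and computation are unrestricted. Delays are assigned to finitely many groups of neurons, the cue is as long as the longest delay, and $N\to\infty$ is taken at fixed $n\ge3$ before the recalled segment becomes long. In this setting we prove that without delays, or without backward fields, the optimal capacity is $(1+o(1))/(2\ln n)$ pattern bits per synapse as $n\to\infty$. With backward fields and $w$ evenly distributed delays, it is $(1+o(1))/(2\ln(n/w))$ as $n/w\to\infty$. For each $n$, the supremum over all delay rules is an explicit constant, which polynomial-time dynamics approach as $w\to\infty$ with the same number of synapses. As $n$ grows, this constant decreases to $1/(2\ln2)$ instead of zero.
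\end{abstract}
\maketitle

\section{Introduction}

The Hopfield network stores patterns in Hebbian couplings \cite{hopfield}. With $n$-body couplings, $N$ neurons can hold of order $N^{n-1}$ patterns \cite{abbott,krotov}. If the postsynaptic pattern index is shifted by one, the network replays a sequence \cite{sompolinsky,during}. Chaudhry \textit{et al.} studied error-free replay in the model that combines these two features \cite{chaudhry}.

Mishima, Sakata and Mimura \cite{msm} recently solved the finite-time dynamics of this model for $n\ge3$ by generating functional analysis. For large $n$, their retrieval threshold is
\begin{align}
M_c\sim\frac{N^{n-1}}{2\,(2n-3)!!\,\ln n}.
\label{eq:msm}
\end{align}
They ask what mechanism makes the normalized capacity decrease with $n$, and suggest that the absence of a retarded self-interaction may be involved. The double factorial has a known remedy: deleting the couplings with repeated indices replaces it by $(n-1)!$ \cite{abbott,sumikawa}. The factor $\ln n$ survives this change, so the number of pattern bits per synapse still tends to zero.

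In this paper, we ask whether any retrieval dynamics can remove that factor. We allow arbitrary processing of up to $N^\epsilon$ slightly noisy local fields, including backward fields sent from postsynaptic to presynaptic neurons. We also let the shift of the pattern index depend on the pair of neurons, which gives each connection a transmission delay. As in Ref.~\cite{msm}, the limit $N\to\infty$ comes before the long-time limit.

For the couplings of Ref.~\cite{msm}, we prove that no such dynamics removes the factor $\ln n$. Delays without backward fields do not remove it either. The two together do: $w$ evenly distributed delays, with a cue of $w$ patterns, replace $\ln n$ by $\ln(n/w)$ when $w\ll n$. When $w\gg n$ the capacity approaches a constant $\kappa_n^*\ge1/(2\ln2)$, which no delay rule exceeds. For $n=3$ this constant is about five times the threshold of Ref.~\cite{msm}.

Several ingredients come from earlier work. Hebbian learning with distributed delays goes back to Herz \textit{et al.} \cite{herz}. Delay lines raise the capacity of pairwise sequence memories \cite{miyoshi}, where they also multiply the number of synapses. Here that number is unchanged, and the delays act as spatial coupling \cite{kudekar}. Our proof of saturation adapts the shift argument of Yedla \textit{et al.} \cite{yedla}. Spatial coupling has been applied to rank-one matrix estimation \cite{barbier} and to memories for patterns that obey linear constraints \cite{karbasi}.

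For matrices with independent noise, Bayes message passing is optimal among first-order methods with a bounded number of iterations \cite{cmw,mw}, and we borrow the orthogonalization idea of Montanari and Wu \cite{mw}. Lower bounds for adaptive products with Gaussian matrices and tensors appear in Refs.~\cite{simchowitz,tensorquery,perceptron}. These results do not cover Hebbian crosstalk, whose entries are dependent and which hides further retrievable patterns. We therefore prove a comparison with Gaussian noise that holds for every adaptive dynamics in our class.

Section~\ref{sec:model} defines the model. Section~\ref{sec:analysis} reduces the optimal capacity to a recursion for a profile of overlaps. Section~\ref{sec:results} gives the main theorems, Sec.~\ref{sec:numerical} lists numerical values, and Sec.~\ref{sec:conclusion} discusses their scope. The longer proofs are in the appendices.

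\section{Model}
\label{sec:model}

\subsection{Hebbian couplings with delays}

Fix $n\ge3$ and put $p=n-1$. The patterns $\xi^\mu\in\{-1,+1\}^N$ are independent and uniform, and $\mu$ is taken modulo
\begin{align}
M=\lfloor\kappa N^p/p!\rfloor ,\qquad \kappa>0 .
\end{align}

\begin{dfn}[Delay rule]
The neurons are divided into $B$ groups of equal size. A delay rule assigns a delay $d(b,c)\in\{1,\dots,w\}$ to the connections from group $c$ to group $b$, where $w$ is the longest delay. Neither $B$ nor $d$ depends on $N$. The cyclic rule with $w$ delays has $B=w$ and $d(b,c)\equiv b-c \pmod w$.
\end{dfn}

Let $\xi^{\mu,b}$ be $\xi^\mu$ with the entries outside group $b$ set to zero. The input that reaches group $b$ at time $\mu$ is $\zeta^{\mu,b}=\sum_c\xi^{\mu-d(b,c),c}$. The Hebbian tensor is
\begin{align}
J=\sum_\mu X^\mu,\qquad
X^\mu=N^{-p}\sum_b\xi^{\mu,b}\otimes(\zeta^{\mu,b})^{\otimes p}.
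\end{align}
For $w=1$, which we call the case without delays, this is the tensor of Ref.~\cite{msm}. Its loading rate there is $\alpha_n'=\kappa\,(2n-3)!!/(n-1)!$. For every rule there are $N\binom{N-1}{p}$ synapses on distinct neurons. Thus $\kappa$ is asymptotically the number of pattern bits per synapse.

\subsection{Retrieval dynamics and storage capacity}

Let $J^0$ keep the entries $J_{ij_1\dots j_p}$ whose indices are all distinct. Let $J^1$ keep those in which some $j$ is repeated but none equals $i$. A \emph{probe} consists of a type $s\in\{0,1\}$, a direction, and activities $u_1,\dots,u_p\in[-1,1]^N$. Its response is the vector
\begin{align}
J^s(\,\cdot\,,u_1,\dots,u_p)+\sigma g\quad\text{(forward)},\qquad
J^s(u_1,\,\cdot\,,u_2,\dots,u_p)+\sigma g\quad\text{(backward)}.
\end{align}
The dot marks the index that is not contracted, and $g$ is a fresh standard Gaussian vector. We set $\sigma=N^{-\epsilon}$, where $\epsilon>0$ is fixed and sufficiently small in terms of $n$. Some noise is needed, because one exact response to generic real activities determines all of $J^s$.

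\begin{dfn}[Retrieval dynamics]
A retrieval dynamics receives the cue $\xi^{1-w},\dots,\xi^0$, makes $K\le N^\epsilon$ probes, and outputs $S^{(1)},\dots,S^{(T)}\in\{-1,+1\}^N$. Each probe and output is an arbitrary measurable function of the cue, the earlier responses and internal randomness.
\end{dfn}

Apart from the vanishing noise, the update rule of Ref.~\cite{msm} is such a dynamics, with two forward probes per step. The class also allows analog or nonmonotonic neurons and arbitrary retarded self-interactions.

\begin{dfn}[Capacity]
A load $\kappa$ is retrievable if there is $\delta>0$ such that, for every fixed $T$, some retrieval dynamics satisfies
\begin{align}
\lim_{N\to\infty}\PP\bigl(N^{-1}\xi^t\cdot S^{(t)}\ge\delta\ \text{ for }1\le t\le T\bigr)=1 .
\end{align}
The capacity $\kappa_c$ is the supremum of the retrievable loads. The forward capacity $\kappa_c^{\to}$ is defined in the same way with forward probes only.
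\end{dfn}

\section{Analysis}
\label{sec:analysis}

We write $\tO(x)$ for a quantity bounded by $N^{C\epsilon}x$ for large $N$, where $C$ depends only on $n$. The symbol $\preceq$ denotes the positive semidefinite order.

\subsection{Replacing the crosstalk by a Gaussian tensor}

Choose an integer $L$ with $(K+1)w\le L\le N^{2\epsilon}$, and call $\{-L,\dots,L\}$ the window. The term $X^\mu$ is \emph{inside} if all of $\mu-w,\dots,\mu$ lie in the window, and \emph{outside} if none does. Let $W$ be a standard Gaussian element of $\R^N\otimes\Sym^p\R^N$, with the Euclidean structure inherited from $(\R^N)^{\otimes n}$, and put
\begin{align}
Y=\sum_{\mu\ \mathrm{inside}}X^\mu+\sqrt\kappa\,N^{-p/2}W .
\end{align}
The \emph{Gaussian network} uses $Y$ in place of $J^0$. In place of $J^1$ it uses an independent centered Gaussian tensor with the covariance of the outside part of $J^1$. Let $\QQ$ denote probability in this network.

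\begin{prop}
\label{prop:gauss}
For every retrieval dynamics, and every event $E$ determined by the patterns in the window, the responses and the internal randomness,
\begin{align}
\PP(E)\le e^{\tO(\sqrt N)}\,\QQ(E)+O\bigl(e^{-(\ln N)^2/5}\bigr).
\end{align}
\end{prop}

The proof is in Appendix~\ref{app:gauss}.

\subsection{Effective single-unit channel}

For a nonnegative profile $m=(m_{t,b})$, with $t\in\mathbb Z$, define
\begin{align}
\bar m_{t,b}=\frac1B\sum_c m_{t-d(b,c),c},\qquad
F_{t,b}(m)=\bar m_{t,b}^{\,p}+\frac pB\sum_c m_{t+d(c,b),c}\,\bar m_{t+d(c,b),c}^{\,p-1}.
\label{eq:F}
\end{align}
The two terms of $F$ will come from forward and backward fields, respectively.

Let $e_1,e_2,\dots$ be orthonormal vectors, each supported in one group. Let $P_k$ be the projection onto $V_k=\mathrm{span}(e_1,\dots,e_k)$. \emph{Step $k$} reveals all forward and backward contractions of $Y$ with vectors of $V_k$. We allow $e_k$ to depend on the cue, on independent randomness, and on the data revealed at earlier steps. For $t,t'$ in the window, the order parameters after step $k$ are
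\begin{align}
r_l^{t,b}=\frac{e_l\cdot\xi^{t,b}}{\sqrt N},\qquad
q^b_{tt'}=B\sum_{l\le k}r_l^{t,b}\,r_l^{t',b}.
\end{align}

\begin{prop}
\label{prop:channel}
The new data at step $k$ can be represented by $O(k^p)$ vectors
\begin{align}
z_\omega=(I-P_k)\Bigl(\sum_{t,b}a_\omega^{t,b}\xi^{t,b}+g_\omega\Bigr)
\label{eq:z}
\end{align}
and $O(k^p)$ scalars of the form $\sqrt N\pi+g$. The noises are standard Gaussian and independent of each other, of the patterns and of the past. The coefficients $a_\omega^{t,b}$ and $\pi$ are polynomials in $r_1,\dots,r_k$ with bounded degrees, coefficients and numbers of terms. Each $z_\omega$ is a constant times $I-P_k$ applied to a contraction of $Y$ with vectors among $\sqrt Ne_1,\dots,\sqrt Ne_k$.

The signal-to-noise matrices $\Gamma^b_{tt'}=\sum_\omega a_\omega^{t,b}a_\omega^{t',b}$, summed over steps $1,\dots,k$, are functions of $q$ that are nondecreasing for $\preceq$. If $q^c=\diag(m_{\cdot,c})$ for all $c$, then $\Gamma^b$ is diagonal and $\Gamma^b_{tt}\le F_{t,b}(m)/\kappa$, with equality for $|t|\le L-w$.

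If only forward contractions are revealed, the same holds without the factor $I-P_k$, the scalars, and the second term of $F$.
\end{prop}

The proof is in Appendix~\ref{app:channel}.

\subsection{Recursion for the optimal overlap profile}

Let $\psi(s)=\E\tanh(s+\sqrt s\,Z)$ with $Z$ standard Gaussian. If a uniform sign $\xi$ is observed as $\sqrt s\,\xi+Z$, its posterior mean $x$ satisfies $\E x\xi=\E x^2=\psi(s)$. We use the following standard facts \cite{guo}:
\begin{align}
\psi(0)=0,\quad 0<\psi'\le1,\quad \int_0^\infty(1-\psi)\,ds=2\ln2,\quad
\frac{e^{-s/2}}{\sqrt{1+s}}\le1-\psi(s)\le e^{-s/2}.
\label{eq:psi}
\end{align}
The last two bounds follow from $1-\psi(s)=e^{-s/2}\,\E[1/\cosh(\sqrt s\,Z)]$ and $1\le\cosh x\le e^{x^2/2}$.

Hold $m^{(j)}_{t,b}=1$ for $t\le0$. For $t\ge1$, iterate
\begin{align}
m^{(0)}_{t,b}=0,\qquad m^{(j+1)}_{t,b}=\psi\bigl(F_{t,b}(m^{(j)})/\kappa\bigr).
\label{eq:rec}
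\end{align}
The map $F$ is monotone and commutes with time shifts. By induction, $m^{(j)}_{t,b}$ is nondecreasing in $j$, nonincreasing in $t$ and in $\kappa$, and zero for $t>jw$. Let $m^\kappa=\lim_jm^{(j)}$, and let $m^\kappa_\infty\in[0,1]^B$ be its limit as $t\to\infty$.

\begin{prop}
\label{prop:capacity}
For every delay rule the following statements hold.

(a) Fix $j$, $T$ and $\delta>0$. There is a polynomial-time dynamics with a bounded number of probes such that, with probability $1-O(e^{-(\ln N)^2/5})$,
\[
N^{-1}\xi^t\cdot S^{(t)}\ge B^{-1}\textstyle\sum_bm^{(j)}_{t,b}-\delta\qquad(1\le t\le T).
\]

(b) Suppose that $m^{\kappa'}_\infty=0$ for some $\kappa'<\kappa$, and let $\delta>0$. For every sufficiently large fixed $T$, every retrieval dynamics satisfies $\PP(N^{-1}\xi^T\cdot S^{(T)}\ge\delta)\to0$.

Consequently $\kappa_c=\sup\{\kappa:m^\kappa_\infty\ne0\}$. The same statements hold for forward probes and $\kappa_c^\to$ when the second term of $F$ is deleted.
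\end{prop}

The proof is in Appendix~\ref{app:capacity}.

\section{Main Results}
\label{sec:results}

\subsection{The logarithmic loss}

\begin{thm}
\label{thm:log}
(i) For every $n\ge3$ and every delay rule,
\begin{align}
\kappa_c^\to=\max_{s>0}\frac{\psi(s)^{n-1}}{s}.
\end{align}
This is $(1+o(1))/(2\ln n)$ as $n\to\infty$.

(ii) For the cyclic rule with $w$ delays, put $\rho=(n-1)/w$. As $\rho\to\infty$, uniformly in $w\ge1$,
\begin{align}
\kappa_c=\frac1{2\ln\rho}\left[1+O\!\left(\frac{\ln\ln\rho}{\ln\rho}\right)\right].
\end{align}
\end{thm}

The proof is in Appendix~\ref{app:large}. Taking $w=1$ shows that, on the couplings of Ref.~\cite{msm}, the optimal retrieval dynamics has
\begin{align}
M_c\sim\frac{N^{n-1}}{2\,(n-1)!\,\ln n}.
\end{align}
To leading order in $n$, the known gain from deleting repeated indices is therefore all that a change of dynamics can add to Eq.~\eqref{eq:msm}.

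\subsection{The optimal capacity with delays}

Define
\begin{align}
\Theta(m)=\int_0^m\psi^{-1}(x)\,dx,\qquad
\kappa_n^*=\max_{0<m\le1}\frac{m^n}{\Theta(m)},
\label{eq:kstar}
\end{align}
and let $m_*$ be a maximizer. By Eq.~\eqref{eq:psi}, $\Theta(m)\ge m^2/2$ and $\Theta(1)=2\ln2$. Hence the maximum is attained, and for every $x\in(0,1)$,
\[
1/(2\ln2)\le\kappa_n^*\le\max\{2x^{n-2},1/\Theta(x)\}.
\]
It follows that $\kappa_n^*\downarrow1/(2\ln2)$ as $n\to\infty$. Also $m_*\to1$, because $2m_*^{n-2}\ge\kappa_n^*$.

\begin{thm}
\label{thm:sat}
Let $n\ge3$. Every delay rule has $\kappa_c\le\kappa_n^*$. The cyclic rule with $w$ delays has
\begin{align}
\kappa_c\ge\Bigl(1-\frac{n-1}{w}\Bigr)\kappa_n^*.
\label{eq:sat}
\end{align}
At every load below the right-hand side, any overlap less than $m_*$ can be sustained over any fixed horizon in polynomial time. In particular, the supremum of $\kappa_c$ over delay rules equals $\kappa_n^*$.
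\end{thm}

\begin{proof}
\emph{Upper bound.} In this part, sums run over $t\ge1$ and all $b$. Put $\mathcal E(m)=\sum m_{t,b}\bar m_{t,b}^{\,p}$, which is a finite sum for each iterate \eqref{eq:rec}. Its coefficients are nonnegative and $\partial\mathcal E/\partial m_{t,b}=F_{t,b}$. Therefore
\begin{align*}
\mathcal E(m^{(j+1)})-\mathcal E(m^{(j)})
&\ge\kappa\sum\psi^{-1}(m^{(j+1)}_{t,b})\,\bigl(m^{(j+1)}_{t,b}-m^{(j)}_{t,b}\bigr)\\
&\ge\kappa\sum\bigl[\Theta(m^{(j+1)}_{t,b})-\Theta(m^{(j)}_{t,b})\bigr].
\end{align*}
Every iterate $m$ thus satisfies $\mathcal E(m)\ge\kappa\sum\Theta(m_{t,b})\ge(\kappa/\kappa_n^*)\sum m_{t,b}^n$.

Young's inequality gives $m\bar m^p\le(m^n+p\bar m^n)/n$. Jensen's inequality gives $\sum\bar m_{t,b}^n\le\sum m_{t,b}^n+Bw$, where $Bw$ accounts for the cue. Hence $\mathcal E(m)\le\sum m_{t,b}^n+Bw$. If $\kappa>\kappa_n^*$, then $\sum m_{t,b}^n$ is bounded uniformly in $j$, and so $m^\kappa_\infty=0$. Proposition~\ref{prop:capacity} gives $\kappa_c\le\kappa_n^*$.

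\emph{Lower bound.} For the cyclic rule, each row and column of $d$ is a permutation of $1,\dots,w$. The iterates do not depend on $b$, and with $\rho=p/w$,
\begin{align}
\bar m_t=\frac1w\sum_{k=1}^wm_{t-k},\qquad
F_t=\bar m_t^{\,p}+\rho\sum_{k=1}^wm_{t+k}\bar m_{t+k}^{\,p-1}.
\label{eq:cyc}
\end{align}
Let $\kappa<(1-\rho)\kappa_n^*$. Run the recursion with all values, including those at $t\le0$, capped at $m_*$. Its limit $m\le m^\kappa$ is nonincreasing in $t$ and tends to some $x\le m_*$. It suffices to show that $x=m_*$.

Put $\Delta_t=m_{t-1}-m_t$ and $\bar\Delta_t=\bar m_{t-1}-\bar m_t\in[0,m_*/w]$. If $\Delta_t>0$, the cap is inactive at $t$, so $F_t=\kappa\psi^{-1}(m_t)$. By the choice of $m_*$,
\begin{align}
\sum_tF_t\Delta_t\le\kappa\,[\Theta(m_*)-\Theta(x)]\le\frac{\kappa}{\kappa_n^*}(m_*^n-x^n).
\label{eq:shift1}
\end{align}
Next, Eq.~\eqref{eq:cyc} gives $\sum_tF_t\Delta_t=\sum_t(\Delta_t\bar m_t^{\,p}+p\,m_t\bar m_t^{\,p-1}\bar\Delta_t)$. Convexity gives
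\[
m_{t-1}\bar m_{t-1}^{\,p}-m_t\bar m_t^{\,p}\le\Delta_t\bar m_t^{\,p}+p\,m_{t-1}\bar m_{t-1}^{\,p-1}\bar\Delta_t .
\]
Summing over $t$ and telescoping, we obtain
\begin{align}
m_*^n-x^n-\sum_tF_t\Delta_t
&\le p\sum_t\bar\Delta_t\bigl(m_{t-1}\bar m_{t-1}^{\,p-1}-m_t\bar m_t^{\,p-1}\bigr)\notag\\
&\le\rho\,m_*(m_*^p-x^p)\le\rho\,(m_*^n-x^n).
\label{eq:shift2}
\end{align}
Equations~\eqref{eq:shift1} and \eqref{eq:shift2} imply $(1-\rho-\kappa/\kappa_n^*)(m_*^n-x^n)\le0$, so $x=m_*$. Hence $m_t^\kappa\ge m_*$ for all $t$, and Proposition~\ref{prop:capacity}(a) completes the proof.
\end{proof}

\subsection{Interpretation}

The theorems suggest a simple picture. One wrong input reverses the contribution of a synapse. Forward retrieval therefore needs a bit error rate of about $1/n$ or less. The error rate produced by a forward field is roughly $e^{-1/(2\kappa)}$, which leads to $\kappa\approx1/(2\ln n)$. No retarded self-interaction avoids this, since Theorem~\ref{thm:log} allows any dependence on the past.

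Backward fields multiply the signal-to-noise ratio of a uniform profile by $n$, as Eq.~\eqref{eq:F} shows. They help to correct a pattern only after its successors are partly known. Without delays, reaching the next pattern already requires an error rate near $1/n$, so the retrieval front stalls. With $w$ delays, only about $n/w$ inputs of a synapse come from the newest pattern. Once $w\gg n$, the front advances until the global balance \eqref{eq:kstar} stops it. The limit $1/(2\ln2)$ is the low signal-to-noise Shannon constant, familiar from Sourlas codes \cite{sourlas}.

\section{Numerical Comparison}
\label{sec:numerical}

The variational problem \eqref{eq:kstar} also gives the statistical threshold of the Gaussian tensor model with a binary spike \cite{lesieur}. Chen \cite{chen} identified that threshold with the critical inverse temperature $\beta_n$ of the Ising $n$-spin glass. In Chen's normalization, $\kappa_n^*=2/\beta_n^2$. We use this relation only to fill in Table~\ref{tab}. No new simulations were performed.

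\begin{table}[h]
\caption{Pattern bits per synapse. The first row converts the thresholds $\alpha'_{c,n}$ of the recursion in Ref.~\cite{msm}, as listed in Ref.~\cite{mimura}. The second uses the values of $\beta_n$ in Ref.~\cite{chen}.}
\label{tab}
\begin{ruledtabular}
\begin{tabular}{lccccc}
$n$ & 3 & 4 & 5 & 6 & $\infty$\\ \hline
Dynamics of Ref.~\cite{msm} & 0.168 & 0.079 & 0.039 & 0.020 & 0\\
Optimum $\kappa_n^*$ & 0.85 & 0.76 & 0.74 & 0.73 & 0.72
\end{tabular}
\end{ruledtabular}
\end{table}

\section{Discussion and Conclusion}
\label{sec:conclusion}

For retrieval from local fields, the decay $1/(2\ln n)$ found in Ref.~\cite{msm} is a property of the single-shift couplings and cannot be repaired by the update rule. Distributed delays combined with backward fields remove it. The largest capacity that they can provide is exactly $\kappa_n^*$.

Our capacity concerns segments of arbitrary fixed length. The failure probability in Proposition~\ref{prop:capacity}(a) is $o(1/M)$. A union bound therefore gives recall of the whole cycle when a fresh cue is supplied after every $T$ patterns, and these cues can be an arbitrarily small fraction of the sequence. We have not proved that a single cue suffices for all $M$ patterns. The upper bounds do not cover other learning rules, or decoders that inspect all entries of $J$.

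\appendix

\section{Proof of Proposition 1}
\label{app:gauss}

Fix the internal randomness; all bounds are uniform in it. We may assume that exactly $K$ probes are made. Let $\mathcal A_k$ be the linear map that takes $J$ to the noiseless response to probe $k$, including the selection of $J^0$ or $J^1$.

\subsection{Two elementary estimates}

Consider two experiments, with laws $\PP_1$ and $\PP_2$, that start from the same random variables. In both, each observation is a function of the past plus fresh Gaussian noise of variance $\varsigma^2$ per coordinate. Let $h$ be the difference between their concatenated means along the same observations. If $|h|\le\varsigma$ on an event $E$, then
\begin{align}
\PP_1(E)\le\sqrt{e\,\PP_2(E)} .
\label{eq:cs}
\end{align}
Indeed, the squared likelihood ratio equals $e^{|h|^2/\varsigma^2}$ times the likelihood ratio for the shift $2h$. The latter has mean one, so Eq.~\eqref{eq:cs} follows from the Cauchy--Schwarz inequality.

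Call pattern $\mu$ \emph{quiet} for a probe if $|u_l\cdot\xi^{\mu,b}|\le\sqrt N\ln N$ for all its activities $u_l$ and all $b$. For a probe independent of $\xi^\mu$, this fails with probability at most $2pBe^{-(\ln N)^2/2}$.

By inclusion--exclusion, $\mathcal A_kX^\mu$ is a fixed linear combination of contractions in which the $n$ indices coincide within the blocks of a partition. For each $b$, such a contraction factorizes over the blocks. Assign a factor $1/N$ to each summed index.
\begin{itemize}
\item A summed singleton gives an overlap. It is at most $1$ in size, and $\tO(N^{-1/2})$ for quiet patterns.
\item A block of $l\ge2$ summed indices gives at most $N^{1-l}\le N^{-l/2}$.
\item The free index alone gives $\xi^{\mu,b}$ or $\zeta^{\mu,b}$. Together with $l\ge1$ summed indices, it gives a vector of norm at most $N^{1/2-l}\le N^{-l/2}$.
\end{itemize}
Thus $\mathcal A_kX^\mu$ is always within $O(N^{-1/2})$ of the unrestricted contraction of $X^\mu$ for type $0$, and of zero for type $1$. If the patterns $\mu-w,\dots,\mu$ are quiet for probe $k$, then
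\begin{align}
\mathcal A_kX^\mu=\sum_{\nu=\mu-w}^{\mu}\sum_b\lambda_{\nu,b}\,\xi^{\nu,b}+v,\qquad
|\lambda_{\nu,b}|,\ |v|=\tO(N^{-p/2}).
\label{eq:quiet}
\end{align}
In particular, this vector has norm $\tO(N^{(1-p)/2})$.

\subsection{Distant patterns stay quiet}

Let $|\mu|$ be the cyclic distance from $0$. Let $\mathcal G$ be the event that, for each $k$, every pattern with $|\mu|>kw$ is quiet for probe $k$.

Suppose that the first violation occurs at probe $k$, for pattern $\mu$. The terms $X^\mu,\dots,X^{\mu+w}$ involve only patterns at distance greater than $(k-1)w$. By Eq.~\eqref{eq:quiet}, they shift the first $k-1$ responses by $\tO(N^{(1-p)/2})\le\sigma$ in total. If these terms are deleted from $J$, probe $k$ becomes independent of $\xi^\mu$. Equation~\eqref{eq:cs} and a union bound over $k$ and $\mu$ give
\begin{align}
\PP(\mathcal G^c)=O\bigl(KMe^{-(\ln N)^2/4}\bigr).
\label{eq:cone}
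\end{align}

\subsection{Comparison of densities}

Fix the patterns in the window and a value $y\in\R^D$ of all responses, where $D=NK$. These determine the probes, so $\mathcal A=(\mathcal A_k)_{k\le K}$ is now deterministic. Given all patterns, the density of the responses at $y$ is $(2\pi\sigma^2)^{-D/2}\varphi(y-\mathcal AJ)$, where $\varphi(z)=e^{-|z|^2/2\sigma^2}$.

In the Gaussian network, the density given the window is $(2\pi\sigma^2)^{-D/2}\E\varphi(y'-G)$. Here $y'$ is $y$ minus the contribution of the inside terms. The vector $G$ is the response of the Gaussian tensors to the fixed probes, and we denote its covariance by $\Sigma'$.

For an outside term, let $x_\mu=\mathcal AX^\mu$ if the patterns $\mu-w,\dots,\mu$ are quiet for all probes, and $x_\mu=0$ otherwise. On $\mathcal G$, the $2w$ terms that are neither inside nor outside also obey Eq.~\eqref{eq:quiet}. The estimates above then give
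\begin{align}
\Bigl|(y-\mathcal AJ)-\Bigl(y'-\sum_\mu x_\mu\Bigr)\Bigr|\le1\quad\text{on }\mathcal G .
\label{eq:close}
\end{align}

Order the outside terms along the arc that they occupy. The vector $x_\mu$ depends only on $\xi^{\mu-w},\dots,\xi^\mu$ and is odd in $\xi^\mu$. Hence the $x_\mu$ are centered and uncorrelated. We claim that $\Sigma=\sum_\mu\E x_\mu x_\mu^\top$ satisfies
\begin{align}
\|\Sigma-\Sigma'\|=\tO(1/N).
\label{eq:cov}
\end{align}
Removing the truncation changes $\Sigma$ by less than any power of $1/N$. An entry of $X^\mu$ with distinct indices has variance $N^{-2p}$. It is uncorrelated with all other entries, except its copies under permutations of the last $p$ indices. The corresponding entries of $W$ have variance $1/p!$. The covariances of these entries in the two networks therefore agree up to a factor $1+\tO(N^{-p})$, and those of type $1$ agree by definition.

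It remains to treat the entries of $W$ with a repeated index. If $|v|=1$, the corresponding part of $v\otimes u_1\otimes\dots\otimes u_p$, with the factors in any order, has squared norm at most $\binom n2N^{p-1}$. These entries thus add a covariance of norm $O(1/N)$ to each response. This proves Eq.~\eqref{eq:cov}.

Put $H=D(\ln N)^2$ and $f=\varphi+e^{-H}$. Treating $|z|\le2\sigma\sqrt H$ and its complement separately gives
\begin{align}
\|\nabla^jf\|\le\tO(N^{j/2})f\quad(j\le3),\qquad
\|\nabla^2f\|_{\mathrm{trace}}\le\tO(N)f .
\label{eq:f}
\end{align}
In particular, $\ln f$ is $\tO(\sqrt N)$-Lipschitz. We use the usual interpolation for locally dependent sums (see, e.g., Ref.~\cite{rollin}), but with multiplicative error bounds. Let
\[
Z=y'-\sqrt\theta\sum_\mu x_\mu-\sqrt{1-\theta}\,G,\qquad \Phi(\theta)=\E f(Z),
\]
with $G$ independent of the patterns.

Let $\mathcal X_\mu$ consist of the $x_\nu$ with $|\nu-\mu|\le2w$ and an independent copy $\tilde x_\mu$ of $x_\mu$. Let $\mathcal R_\mu$ be the supremum of $|\nabla^3f(Z+v)[x,x',x'']|$ over $x,x',x''\in\mathcal X_\mu$ and over linear combinations $v$ of $\mathcal X_\mu$ with coefficients in $[0,1]$. Put $\tau=AN^{(1-p)/2}$, where $A=N^{C_1\epsilon}$ and $C_1=C_1(n)$ is large. We show that
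\begin{align}
\E\mathcal R_\mu=O(\tau^3)\,\Phi(\theta).
\label{eq:rem}
\end{align}

If $|Z|>2\sigma\sqrt H$, then $\mathcal R_\mu\le e^{-3H/2}\le\tau^3f(Z)$. Otherwise call $x\in\mathcal X_\mu$ bad if $|Z\cdot x|>\sigma^2\tau$. If no vector is bad, direct differentiation of $\varphi$ and the bound $|x|\le\sigma\tau$ give $\mathcal R_\mu=O(\tau^3)f(Z)$. In all cases Eq.~\eqref{eq:f} gives $\mathcal R_\mu\le e^{\tO(1)}f(Z)$, because $p\ge2$.

Now fix $x\in\mathcal X_\mu$. Delete from $Z$ the at most $2w+1$ summands that share a pattern with $x$. The result $Z^\circ$ is independent of the patterns in $x$. Moreover $|\ln f(Z)-\ln f(Z^\circ)|=\tO(1)$ and $|(Z-Z^\circ)\cdot x|\le\sigma^2\tau/2$. By Eq.~\eqref{eq:quiet},
\[
|Z^\circ\cdot x|\le\tO(N^{-p/2})\Bigl(|Z^\circ|+\max_{k,\nu,b}|Z_k^\circ\cdot\xi^{\nu,b}|\Bigr),
\]
where $\nu$ runs over the patterns in $x$ and $Z_k^\circ$ is the block of probe $k$. If $x$ is bad, then $|Z^\circ|=\tO(\sqrt N)$. For large $C_1$, Hoeffding's inequality therefore bounds the probability that $x$ is bad, given $Z^\circ$, by $e^{-A}$. Hence $\E[\mathcal R_\mu;x\text{ bad}]\le e^{\tO(1)-A}\Phi(\theta)$. This $\tO(1)$ does not depend on $C_1$, so Eq.~\eqref{eq:rem} follows.

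Gaussian integration by parts gives
\[
\Phi'(\theta)=-\frac1{2\sqrt\theta}\sum_\mu\E\nabla f(Z)[x_\mu]-\frac12\Tr\bigl(\Sigma'\,\E\nabla^2f(Z)\bigr).
\]
Let $Z_1$ and $Z_2$ be $Z$ without the summands within distance $w$ and $2w$ of $\mu$, respectively. Put $v_\mu=\sum_{|\nu-\mu|\le w}x_\nu$. Taylor's formula gives
\[
\nabla f(Z)[x_\mu]=\nabla f(Z_1)[x_\mu]-\sqrt\theta\,\nabla^2f(Z_2)[x_\mu,v_\mu]+O(\theta\mathcal R_\mu).
\]
The first term has mean zero. Since $Z_2$ is independent of $(x_\mu,v_\mu)$ and $\E x_\mu v_\mu^\top=\E x_\mu x_\mu^\top$,
\[
\E\nabla^2f(Z_2)[x_\mu,v_\mu]=\E\nabla^2f(Z_2)[\tilde x_\mu,\tilde x_\mu]
=\E\nabla^2f(Z)[\tilde x_\mu,\tilde x_\mu]+O(\E\mathcal R_\mu).
\]
Equations~\eqref{eq:cov}--\eqref{eq:rem} now yield
\[
|\Phi'|\le\tfrac12\bigl|\Tr\bigl((\Sigma-\Sigma')\E\nabla^2f(Z)\bigr)\bigr|+O(M\tau^3)\Phi
\le\tO\bigl(1+N^{(3-p)/2}\bigr)\Phi .
\]
Thus $\Phi(1)\le e^{\tO(\sqrt N)}\Phi(0)$. With Eq.~\eqref{eq:close}, this gives
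\[
\E[\mathbf 1_{\mathcal G}\,\varphi(y-\mathcal AJ)]\le e^{\tO(\sqrt N)}\bigl(\E\varphi(y'-G)+e^{-H}\bigr).
\]
Multiply by $(2\pi\sigma^2)^{-D/2}$, integrate over $E\cap\{\|y\|_\infty\le N^n\}$, and average over the window. The first term gives at most $e^{\tO(\sqrt N)}\QQ(E)$, and the second gives $e^{-H+O(D\ln N)}$. Noiseless responses have entries at most $M$, so $\PP(\|y\|_\infty>N^n)\le e^{-N}$. Adding Eq.~\eqref{eq:cone} proves the proposition.

\section{Proof of Proposition 2}
\label{app:channel}

Work with $\widehat Y=\kappa^{-1/2}N^{p/2}Y$, whose noise is $W$. Complete $e_1,\dots,e_k$ to an orthonormal basis of $\R^N$. Step $k$ reveals the coordinates of $\widehat Y$ with at most one index greater than $k$. The new coordinates are those whose second largest index, counted with multiplicity, is $k$. They span a subspace that is determined by the past and orthogonal to everything revealed before. Given the past and the patterns, the projection of $W$ on this subspace is therefore standard Gaussian.

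The new coordinates with no index greater than $k$ are the scalars. The others are inner products of $\widehat Y$ with
\[
v\otimes\phi\qquad\text{or}\qquad e_l\otimes\sqrt p\,\Sym(v\otimes\phi'),\qquad v\perp V_k,\quad l\le k .
\]
Here $\Sym$ is the orthogonal projection on symmetric tensors. The tensors $\phi$ and $\phi'$ run over the orthonormal monomial bases of $\Sym^pV_k$ and $\Sym^{p-1}V_k$. The label $\omega$ is $\phi$ or $(l,\phi')$, and it must involve $e_k$. As functions of $v$, these maps are isometries with orthogonal ranges. Completing the noise by independent components in $V_k$ gives Eq.~\eqref{eq:z}, with
\[
a_\phi^{t,b}=\frac{\bigl\langle\phi,(\zeta^{t,b}/\sqrt N)^{\otimes p}\bigr\rangle}{\sqrt\kappa},\qquad
a_{(l,\phi')}^{t,b}=\sqrt{\frac p\kappa}\sum_c r_l^{\mu,c}\,\bigl\langle\phi',(\zeta^{\mu,c}/\sqrt N)^{\otimes(p-1)}\bigr\rangle ,
\]
where $\mu=t+d(c,b)$. A contribution is omitted when its term $X^t$ or $X^\mu$ is not inside. These are polynomials in $r$ of the stated form.

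Each $e_l$ lies in one group, so
\[
\bar q^{\,c}_{\mu\mu'}:=\frac{P_k\zeta^{\mu,c}\cdot P_k\zeta^{\mu',c}}N=\frac1B\sum_bq^b_{\mu-d(c,b),\,\mu'-d(c,b)} .
\]
Summing over the labels of steps $1,\dots,k$ by Parseval's identity gives
\begin{align}
\kappa\,\Gamma^b_{tt'}=(\bar q^{\,b}_{tt'})^p+\frac pB\sum_cq^c_{\mu\mu'}\,(\bar q^{\,c}_{\mu\mu'})^{p-1},
\qquad\mu=t+d(c,b),\quad\mu'=t'+d(c,b),
\label{eq:Gamma}
\end{align}
with the same omissions. This is an algebraic identity for every array $r$ in which each $r_l$ is supported on one group. By the Schur product theorem, the right-hand side is nondecreasing on positive semidefinite $q$. For diagonal $q$ it reduces to Eq.~\eqref{eq:F}, and nothing is omitted when $|t|\le L-w$.

With forward contractions only, the revealed space is $\R^N\otimes\Sym^pV_k$. Only the labels $\phi$ occur, and $v$ ranges over all of $\R^N$.

\section{Proof of Proposition 3}
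\label{app:capacity}

We work in the Gaussian network and transfer the results by Proposition~\ref{prop:gauss}. The forward case has the same proof, using the last part of Proposition~\ref{prop:channel}.

Both parts use \emph{degradation} of Gaussian channels. If $A'^\top A'\preceq A^\top A$, then $A'=UA$ with $\|U\|\le1$. From an observation $A\xi+g$ and fresh noise $g'$, one can form $U(A\xi+g)+(I-UU^\top)^{1/2}g'$. This equals $A'\xi$ plus independent standard Gaussian noise.

\subsection{Construction of the dynamics}

Here $L$ and the number of steps are bounded. Write $u\simeq v$ if $\QQ(|u-v|>\eta\sqrt N)=e^{-\Omega(N)}$ for every $\eta>0$. Convergence of scalars is meant in the same exponential sense. A net argument bounds $\langle W,v_0\otimes\dots\otimes v_p\rangle$ by $O(\sqrt N)$ over all unit vectors, with probability $1-e^{-\Omega(N)}$. Contraction with $Y$ therefore preserves $\simeq$ for vectors of norm $O(\sqrt N)$. The readout noise is $\simeq0$.

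We choose $e_1,e_2,\dots$ so that each $r_l$ converges to a deterministic limit $\hat r_l$. Let $\hat a_\omega$ be the limiting amplitudes, and put
\[
y_\omega=\sum_{t,b}\hat a_\omega^{t,b}\xi^{t,b}+g_\omega .
\]
Call a vector \emph{local} if its $i$th entry is a bounded Lipschitz function of the $i$th entries of the cue, of the $y_\omega$ obtained so far, and of finitely many internal Gaussian vectors. The function may depend on the group of $i$ but not on $N$. Different sites are independent. Hence the normalized inner products of local vectors with each other and with the patterns converge to their means.

We maintain two properties by induction:
\begin{itemize}
\item $\sqrt Ne_l\simeq u_l$ for local vectors $u_l$;
\item each $y_\omega$ is $\simeq$ to a function of the revealed data, and also to a vector that the dynamics has computed.
\end{itemize}
To \emph{insert} a local vector $x$ supported in one group, orthonormalize it against $u_1,\dots,u_{k-1}$ in the limiting inner product. If the residual vanishes, do nothing. Otherwise this defines a local vector $u_k$. Define $e_k$ by exact Gram--Schmidt orthonormalization of the approximation to $x$ obtained from the revealed data. Then $\sqrt Ne_k\simeq u_k$, and $r_k$ converges.

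For the new labels, $g_\omega$ is independent of $P_k$, so $P_kg_\omega\simeq0$. Therefore
\begin{align}
y_\omega\simeq z_\omega+\sum_{l\le k}(\hat r_l\cdot\hat a_\omega)\,u_l .
\end{align}
In the forward case we simply have $y_\omega\simeq z_\omega$. The dynamics obtains $z_\omega$, up to $\simeq$, from one probe of type $0$ and $k$ inner products. The activities are its approximations to the $u_l$, rescaled into $[-1,1]^N$. This maintains both properties.

In round $0$, insert the cue vectors $\xi^{t,b}$. Suppose that after round $j$ the limiting order parameters satisfy
\begin{align}
q^b\succeq\diag\bigl(m^{(j)}_{t,b}\,\mathbf 1_{t>-w}\bigr)\quad\text{for all }b,
\label{eq:ind}
\end{align}
as they do for $j=0$. Put $s_{t,b}=F_{t,b}(m^{(j)})/\kappa$ for $t\ge1$, and $s_{t,b}=0$ otherwise. For $t\ge1$, $F_{t,b}$ involves no time before $1-w$. If $L\ge(j+2)w$, Proposition~\ref{prop:channel} therefore gives $\Gamma^b\succeq\diag(s_{\cdot,b})$.

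By degradation, each neuron $i$ of group $b$ can form $\sqrt{s_{t,b}}\,\xi_i^t+g_i^t$ with independent standard noises. It then computes
\[
x_i^t=\tanh\bigl(s_{t,b}\,\xi_i^t+\sqrt{s_{t,b}}\,g_i^t\bigr),\qquad1\le t\le(j+1)w .
\]
For cue times put $x_i^t=\xi_i^t$. These variables satisfy $\E x_i^t\xi_i^{t'}=\E x_i^tx_i^{t'}=\delta_{tt'}m^{(j+1)}_{t,b}$. In round $j+1$, insert the restrictions of the vectors $x^t$ to each group. The limiting $q^b$ is the Gram matrix of the $L^2$ projections of the variables $\xi_i^t$ on a space that contains all the $x_i^t$. This proves Eq.~\eqref{eq:ind} for $j+1$.

After the required round $j$, output independent signs $S_i^{(t)}$ with means given by the computed approximations to $x_i^t$, taken as zero for $t>jw$. The overlaps converge exponentially to $B^{-1}\sum_bm^{(j)}_{t,b}$. The number of probes is bounded independently of $L$, so we can fix $L\ge T$ large enough for Proposition~\ref{prop:gauss}. This proves (a).

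\subsection{Upper bound for every dynamics}

Let $m=m^{\kappa'}$ and $m^+=m+\eta$. For all sufficiently small $\eta>0$,
\begin{align}
\psi\bigl(F_{t,b}(m^+)/\kappa\bigr)\le m^+_{t,b}-\eta/2\qquad(t\ge1).
\label{eq:super}
\end{align}
To see this, note that $F_{t,b}$ is homogeneous of degree $p\ge2$ in nearby entries, and that $m_{t,b}\to0$. There is thus a $t_0$ such that $F_{t,b}(m^+)\le F_{t,b}(m)+\kappa\eta/2$ for all $t>t_0$ and all small $\eta$. Since $\psi'\le1$, Eq.~\eqref{eq:super} holds for $t>t_0$. For $1\le t\le t_0$, induction on $t$ gives $F_{t,b}(m)>0$. Hence $F_{t,b}(m^+)/\kappa\le F_{t,b}(m)/\kappa'$ for small $\eta$, which gives Eq.~\eqref{eq:super} there as well.

Take $L=(K+1)w+T$. Apply Gram--Schmidt orthonormalization to the group restrictions of the successive activities of the dynamics, and finally to those of $S^{(T)}$. Replace a vanishing residual by any new orthonormal vector in the same group. This produces $R=B(pK+1)$ vectors $e_k$. Proposition~\ref{prop:channel} applies to them, because the readout noise and the Gaussian tensor of type $1$ count as independent randomness.

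Let $\tilde r$ be $r$ rounded toward zero to $N^{-2}\mathbb Z$. Say that step $k$ \emph{fails} if $q^b(\tilde r_1,\dots,\tilde r_k)\not\preceq\diag(m^+_{\cdot,b})$ for some $b$. We show that
\begin{align}
\QQ(\text{some step fails})\le e^{-\Omega(N^{4/5})}.
\label{eq:fail}
\end{align}

Fix the first failing step $k$ and the value $r^\circ$ of $(\tilde r_1,\dots,\tilde r_{k-1})$. There are $e^{\tO(1)}$ choices, and each satisfies $q^b(r^\circ)\preceq\diag(m^+_{\cdot,b})$. Let $\QQ^\circ$ be the law of the experiment in which steps $1,\dots,k-1$ use the constant array $r^\circ$ in place of $r$ in the polynomials $a_\omega$ and $\pi$. On the event under consideration, the means of the two experiments differ by $\tO(N^{-3/2})$. By Eq.~\eqref{eq:cs} with $\varsigma=1$, it suffices to bound the $\QQ^\circ$-probability that step $k$ fails by $e^{-\Omega(N^{4/5})}$.

Under $\QQ^\circ$ the amplitudes are deterministic. The vectors $e_1,\dots,e_k$ depend on the patterns only through the cue and the vectors $\sum a_\omega^{t,b}\xi^{t,b}+g_\omega$. At each site of group $b$, these form a Gaussian channel with $\Gamma^b\preceq\diag(s_{\cdot,b})$, where $s=F(m^+)/\kappa$. By degradation, we may generate them from the observations $y_i^t=\sqrt{s_{t,b}}\,\xi_i^t+g_i^t$ and independent noise.

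Let $\hat\xi$ be the conditional mean of $\xi$ given $y$ and the cue. Condition on these and on the independent randomness. The $e_l$ are then fixed, while the entries of $\xi-\hat\xi$ are independent, centered and bounded. Hoeffding's inequality gives
\[
|e_l\cdot(\xi^{t,b}-\hat\xi^{t,b})|\le N^{2/5}\quad\text{for all }l\le k,\ t,\ b,
\]
except with probability $e^{-\Omega(N^{4/5})}$. With an exceptional probability of the same order, all numbers $(B/N)\,\hat\xi^{t,b}\cdot\hat\xi^{t',b}$ are within $N^{-1/10}$ of their means. These means vanish for $t\ne t'$. For $t=t'$ they are at most $m^+_{t,b}-\eta/2$, by Eq.~\eqref{eq:super} when $t\ge1$ and because $m^+_{t,b}=1+\eta$ when $t\le0$. Orthogonal projection can only decrease a Gram matrix, so
\[
q^b(\tilde r_1,\dots,\tilde r_k)\preceq\diag(m^+_{\cdot,b})-\bigl[\eta/2-\tO(N^{-1/10})\bigr]I .
\]
Thus step $k$ does not fail, which proves Eq.~\eqref{eq:fail}.

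If no step fails, then $S^{(T)}\in V_R$ and the Cauchy--Schwarz inequality give
\[
N^{-1}\xi^T\cdot S^{(T)}\le\max_b\,(m_{T,b}+\eta)^{1/2}+o(1).
\]
This is less than $\delta$ for small $\eta$ and large $T$. For small $\epsilon$, the bound \eqref{eq:fail} outweighs the factor $e^{\tO(\sqrt N)}$ in Proposition~\ref{prop:gauss}. This proves (b).

\section{Large-$n$ asymptotics: proof of Theorem 1}
\label{app:large}

We use Proposition~\ref{prop:capacity} throughout, and Eq.~\eqref{eq:cyc} for part (ii).

\paragraph{Lower bound in (ii).}
Let $\rho\ge1$, $0<\eta<1$ and $\kappa=(1-\eta)/[2\ln(4\rho/\eta)]$. We show that $m=m^\kappa$ satisfies $\bar m_t^{\,p}\ge1-\eta$ for all $t$. This holds for $t\le1$. Suppose that it holds for $t\le t_1$, where $t_1\ge1$.

Equation~\eqref{eq:psi} gives $1-m_t\le\eta/(4\rho)\le1/2$ for $t\le t_1$. If $0\le k<w$ and $t_1-k\ge1$, the forward term and the first $k$ backward terms give $F_{t_1-k}\ge(1-\eta)(1+\rho k/2)$. Therefore
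\[
1-m_{t_1-k}\le\Bigl(\frac\eta{4\rho}\Bigr)^{1+\rho k/2}\le2^{-k}\frac\eta{4\rho}.
\]
This is also true when $t_1-k\le0$. Hence
\[
1-\bar m_{t_1+1}^{\,p}\le p\,(1-\bar m_{t_1+1})=\rho\sum_{k=0}^{w-1}(1-m_{t_1-k})\le\eta/2,
\]
which completes the induction. Thus $\kappa_c\ge\kappa$. Taking $\eta=1/\ln\rho$ gives the required bound.

\paragraph{Upper bound in (ii).}
Let $\rho$ be large, and put
\[
\gamma=\frac{4\ln\rho}{\rho},\qquad\kappa=\frac{1+2/\rho}{\psi^{-1}(1-\gamma)} .
\]
Consider the profile $v$ with $v_t=1$ for $t\le0$ and $v_t=1-\gamma$ for $t\ge1$. For $t\ge1$ and $1\le k\le w$ we have $\bar v_{t+k}\le1-k\gamma/w$. Since $p-1\ge p/2$, it follows that $\bar v_{t+k}^{\,p-1}\le\rho^{-2k}$, and so $F_t(v)\le1+2/\rho$. All iterates \eqref{eq:rec} therefore stay below $v$.

The limit $x=m^\kappa_\infty\le1-\gamma$ satisfies $x=\psi(nx^p/\kappa)\le nx^p/\kappa$. However, $n\le2\rho w$, $x^{p-1}\le\rho^{-2w}$ and $1/\kappa\le2\ln\rho$. Hence
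\[
nx^{p-1}/\kappa\le4w\rho^{1-2w}\ln\rho\le\gamma<1,
\]
which forces $x=0$. Thus $\kappa_c\le\kappa$. Finally, Eq.~\eqref{eq:psi} gives $\psi^{-1}(1-\gamma)=2\ln\rho+O(\ln\ln\rho)$.

\paragraph{Part (i).}
The forward profile satisfies $m_{t,b}=\psi(\bar m_{t,b}^{\,p}/\kappa)$ for $t\ge1$. If some $x\in(0,1)$ satisfies $x\le\psi(x^p/\kappa)$, induction on $t$ gives $m_{t,b}\ge x$ everywhere. Conversely, $x=\max_bm^\kappa_{\infty,b}$ always satisfies this inequality. Hence
\[
\kappa_c^\to=\max_{0<x<1}\frac{x^p}{\psi^{-1}(x)}=\max_{s>0}\frac{\psi(s)^p}{s}.
\]
The choice $x=1-1/(p\ln p)$ gives $\kappa_c^\to\ge(1-o(1))/(2\ln n)$. The matching upper bound follows from (ii) with $w=1$, because $\kappa_c^\to\le\kappa_c$.

\end{document}
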